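# Fenchel duality with prescribed finite dual values

Claude

*Autonomous unpublished manuscript*

Let $f$ and $g$ be proper convex lower semicontinuous functions, with intersecting domains, on a nonzero Banach space $E$. The infimal convolution $f^*\Box g^*$ records the value of the Fenchel dual problem under every linear perturbation, and it determines the duality gap. We characterize the real-valued functions on $E^*$ that arise in this way, and those that arise from pairs that are totally Fenchel unstable in the sense of Simons. We deduce that $E$ is nonreflexive exactly when some pair has finite dual values and a positive gap at every nonzero perturbation. We also show that Fenchel duality can fail at precisely one perturbation if, and only if, $E$ has an infinite-dimensional separable quotient.

*Keywords:* Fenchel duality; Duality gap; Infimal convolution; Totally Fenchel unstable functions; Reflexivity; Separable quotient

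*Mathematics Subject Classifications:* 46N10; 90C46; 46B10

## 1. Introduction

In [13, Example 7.5], Simons exhibited two convex functions $f$ and $g$ on $\ell_2$ such that $f$ and $g-x^*$ satisfy Fenchel duality for $x^*=0$ and for no other $x^*$. He called such functions *totally Fenchel unstable*. His Problem 7.6 proposes a formula for $\operatorname{epi}f^*+\operatorname{epi}g^*$ in examples of this kind. The formula amounts to saying that $f^*\Box g^*$ vanishes identically, so that the instability is caused by nonattainment and never by a duality gap. Boţ and Csetnek [5] showed that this is true in reflexive spaces and false in general. Boţ and Löhne [6] and Zălinescu [14] showed that total instability cannot occur in finite dimensions.

If $f^*\Box g^*$ need not vanish, what can it be? We answer this question, for totally unstable pairs and for arbitrary pairs, in every Banach space. The restrictions are that the domains of $f$ and $g$ meet and that $f^*\Box g^*$ is finite everywhere. The earlier work that we know of either analyses particular examples or, as in [4,7], gives conditions for duality to hold under all perturbations.

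The answer depends on the notion of a *valley*, introduced in section 2. A valley of a function $\gamma$ on $E^*$ is an unbounded weak\* closed convex set on which $\gamma(x^*)+\gamma(-x^*)$ is bounded. Our main result is Theorem 3.3. Apart from a regularity condition, a function that is not weak\* lower semicontinuous has the form $f^*\Box g^*$ exactly when it has a valley. Total instability corresponds to a valley that contains no ray, together with the absence of a gap at $0$.

In section 4, we simplify these conditions when $E^*$ is separable, and show that the simplification fails for $E=\ell_1$.

In section 5, we use the construction behind Theorem 3.3 to show that every nonreflexive space contains two bounded closed convex sets whose indicator functions have a positive duality gap at *every* nonzero perturbation. In section 6, we consider the opposite extreme, in which duality fails at one perturbation only. This turns out to be possible exactly when $E$ has an infinite-dimensional separable quotient.

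Throughout, $E$ is a nonzero real Banach space, regarded as a subspace of $E^{**}$, and $\mathbb I_A$ is the indicator function of $A$.

## 2. Admissible functions and valleys

*Definition 2.1* A *pair* consists of two proper convex lower semicontinuous functions $f,g$ on $E$ with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$. Its *dual value function* is
$$(f^*\Box g^*)(x^*):=\inf\{f^*(y^*)+g^*(z^*):y^*+z^*=x^*\}.$$
This dominates $(f+g)^*(x^*)$, and there is a *gap at* $x^*$ if the inequality is strict. *Fenchel duality holds at* $x^*$ if there is no gap at $x^*$ and the infimum is attained. The pair is *totally Fenchel unstable* if Fenchel duality holds at $0$ and nowhere else.

For a function $\gamma$ on $E^*$, we write $\gamma^*$ for its conjugate on $E^{**}$, and $\overline\gamma$ for the supremum of its weak\* continuous affine minorants. If $\gamma=f^*\Box g^*$, the Fenchel–Moreau theorem gives
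$$\gamma^*|_E=f+g\quad\text{and}\quad\overline\gamma=(f+g)^*.\tag{2.1}$$
So prescribing $\gamma$ also prescribes the primal values and the gap. The points without a gap are the Fenchel–Moreau points of $\gamma$, in the sense of [13, section 5], for the weak\* topology.

*Definition 2.2* A function $\gamma:E^*\to\mathbb R$ is *admissible* if it has a weak\* continuous affine minorant and is the pointwise limit of a decreasing sequence of weak\* lower semicontinuous convex functions $\gamma_n:E^*\to\,]-\infty,\infty]$. A *valley* of $\gamma$ is an unbounded weak\* closed convex set $D\subset E^*$ such that
$$\sup_{d\in D}\,[\gamma(d)+\gamma(-d)]<\infty.$$

**LEMMA 2.3** *Let $\gamma$ be admissible, with $\gamma_n$ as above. Then there exist $N$ and $\delta>0$ such that $\gamma_N(x^*)\le N$ whenever $\|x^*\|\le\delta$. Consequently, $\gamma$ is convex and norm continuous.*

*Proof* The closed convex sets $\{\gamma_n\le n\}$ increase and cover $E^*$. By Baire's theorem, one of them contains a ball, with centre $u^*$ say. A later one also contains $-u^*$, and hence a ball centred at $0$. The finite convex function $\gamma$ is bounded above on this ball, so it is continuous. ■

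If $D\subset E^*$ is weak\* closed and convex and $0\in D$, we write
$$Q_D:=\{x\in E:\langle x,d\rangle\le1\text{ for all }d\in D\}.$$
Denoting weak\* closure in $E^{**}$ by a tilde, we have from the bipolar theorem that
$$D=\{x^*:\sup\nolimits_{Q_D}x^*\le1\}\quad\text{and}\quad\widetilde{Q_D}=\{\zeta\in E^{**}:\sup\nolimits_D\zeta\le1\}.\tag{2.2}$$

The next lemma is a standard variant of Goldstine's theorem.

**LEMMA 2.4** *Let $C\subset E$ be convex and $\zeta\in\widetilde C$. For $i=1,\dots,m$, let $h_i:E\to\mathbb R$ be continuous and convex, and $h_i^{**}(\zeta)<\alpha_i\in\mathbb R$. Then there exists $x\in C$ such that $h_i(x)<\alpha_i$ for all $i$.*

*Proof* If not, the Fan–Glicksberg–Hoffman theorem [13, Corollary 3.4] gives $\lambda_i\ge0$ with sum $1$ such that $\sum\lambda_ih_i\ge\sum\lambda_i\alpha_i$ on $C$. Discard the indices with $\lambda_i=0$. The formula for the conjugate of a sum [13, Corollary 7.2] gives $x_i^*\in E^*$ such that
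$$\sum\lambda_ih_i^*(x_i^*)+\sup\nolimits_C\Big(-\sum\lambda_ix_i^*\Big)\le-\sum\lambda_i\alpha_i.$$
Since $\zeta\in\widetilde C$, it follows that
$$\sum\lambda_ih_i^{**}(\zeta)\ge\sum\lambda_i[\langle x_i^*,\zeta\rangle-h_i^*(x_i^*)]\ge\sum\lambda_i\alpha_i,$$
which is a contradiction. ■

## 3. The characterization of dual value functions

We begin by finding a valley among the approximate solutions of the dual problem. Part (c) of the following lemma uses the separation idea that underlies the finite-dimensional results of [6,14].

**LEMMA 3.1** *Let $f,g$ be a pair for which $\gamma:=f^*\Box g^*$ is finite everywhere.*

(a) *$\gamma$ is admissible.*

(b) *If Fenchel duality fails at some point, then $\gamma$ has a valley.*

(c) *If the pair is totally Fenchel unstable, then $\gamma$ has a valley that contains no ray.*

*Proof* Put $F(x^*,z^*):=f^*(x^*-z^*)+g^*(z^*)$, and fix $x_0\in\operatorname{dom}f\cap\operatorname{dom}g$.

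(a) We have $\gamma\ge\langle x_0,\cdot\rangle-(f+g)(x_0)$. The functions $\gamma_n(x^*):=\min_{\|z^*\|\le n}F(x^*,z^*)$ are convex and decrease to $\gamma$. They are weak\* lower semicontinuous because closed balls are weak\* compact.

(b) Let $\Lambda:=\{z^*:F(0,z^*)\le\gamma(0)+1\}$, and choose $z_0^*$ with $F(0,z_0^*)<\gamma(0)+1$. The set $\Lambda$ is weak\* closed and convex and, for $z^*\in\Lambda$,
$$\gamma(z^*-z_0^*)+\gamma(z_0^*-z^*)\le f^*(-z_0^*)+g^*(z^*)+f^*(-z^*)+g^*(z_0^*)\le2\gamma(0)+2.$$
So $\Lambda-z_0^*$ is a valley, provided that it is unbounded.

Suppose that $\Lambda$ is bounded. By convexity and the choice of $z_0^*$, all the sublevel sets of $F(0,\cdot)$ are then bounded. Take $N,\delta$ from Lemma 2.3. Let $r>0$, $\|x^*\|\le r$ and $F(x^*,z^*)\le r$. There exists $z_1^*$ with $\|z_1^*\|\le N$ and $F(-\delta x^*/r,z_1^*)\le N$. Hence
$$F\Big(0,\frac{\delta z^*+rz_1^*}{\delta+r}\Big)\le r\vee N,$$
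which bounds $\|z^*\|$ in terms of $r$. It follows that the convex set
$$\operatorname{epi}f^*+\operatorname{epi}g^*=\{(x^*,\lambda):F(x^*,z^*)\le\lambda\text{ for some }z^*\}$$
meets each set $\{\|x^*\|\le r,\ |\lambda|\le r\}$ in a weak\* compact set. By the Krein–Šmulian theorem, it is weak\* closed. It therefore equals $\operatorname{epi}\gamma$, and $\gamma=\overline\gamma$. By (2.1), Fenchel duality holds everywhere, contrary to hypothesis.

(c) Suppose that $\Lambda$ contains a ray $\{z^*+tv:t\ge0\}$, where $v\neq0$. For $x\in\operatorname{dom}f$, $y\in\operatorname{dom}g$ and $t\geq0$,
$$\langle y-x,z^*+tv\rangle-f(x)-g(y)\le\gamma(0)+1,$$
and so $\langle y,v\rangle\le\langle x,v\rangle$. With $\kappa:=\langle x_0,v\rangle$, we thus have $v\le\kappa$ on $\operatorname{dom}g$ and $v=\kappa$ on $\operatorname{dom}(f+g)$. Choose $w^*$ with $F(0,w^*)=(f+g)^*(0)$. Then
$$f^*(-w^*)+g^*(w^*+v)\le(f+g)^*(0)+\kappa=(f+g)^*(v).$$
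So Fenchel duality holds at $v$, which is a contradiction. ■

For the converse, we add elements of the valley to a sequence of Lipschitz convex functions to form $f$, and subtract them to form $g$. They cancel in the upper estimate for $f^*\Box g^*$. In the lower estimate, they allow one small displacement to control all but finitely many members of the sequence.

**LEMMA 3.2** *Let $\gamma$ be admissible, and let $D$ be a valley of $\gamma$.*

(a) *There exists a pair $f,g$ with $f^*\Box g^*=\gamma$.*

(b) *If $D$ contains no ray, the pair can be chosen so that*
$$\operatorname{epi}f^*+\operatorname{epi}g^*=\{(x^*,\lambda):\lambda>\gamma(x^*)\}\cup\{(0,\gamma(0))\}.\tag{3.1}$$

(c) *If $\gamma$ is sublinear, the functions in* (a) *and* (b) *can be taken to be indicator functions of bounded closed convex sets.*

*Proof* Translating $f$ and $g$ by the same vector and adding constants changes $f^*\Box g^*$ by an arbitrary weak\* continuous affine function. So we may assume that $\gamma(0)=0$ and $\gamma\ge-c$ for some $c\geq0$. Replacing $D$ by $\frac12(D-d_0)$, where $d_0\in D$, we may assume that $0\in D$. Now $\gamma$ is bounded above on $D$ and on $-D$. After multiplying $D$ by a small positive number, we have
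$$\gamma(\pm d)\le1\qquad(d\in D).\tag{3.2}$$
These operations do not create rays. Write $Q:=Q_D$.

By the uniform boundedness theorem, there exists a unit vector $s\in E$ that is unbounded below on $D$. Choose $w_n\in D$ with
$$\langle s,w_n\rangle\le-n^2-n^4.$$
Take $\gamma_n$ as in Definition 2.2, discarding initial terms so that $\gamma_n(0)<\infty$, and put
$$k_n(x):=\sup_{\|x^*\|\le n}[\langle x,x^*\rangle-\gamma_n(x^*)].$$
Then $k_n$ is convex and $n$-Lipschitz, $k_n\le k_{n+1}$ and $k_n(x)\le c+n\|x\|$. Furthermore, $k_n^*=\gamma_n+\mathbb I_{\{\|\cdot\|\le n\}}$ decreases to $\gamma$, so that $k_n^{**}\le\gamma^*$. For $n\ge2$, let
$$\varphi_n^\pm(x):=\Big(1-\frac1n\Big)k_n(x)+\frac{\pm\langle x,w_n\rangle-2}{n},$$
and define
$$f:=\tfrac12\Big(0\vee\sup_{n\ge2}\varphi_n^+\Big),\qquad g:=\tfrac12\Big(0\vee\sup_{n\ge2}\varphi_n^-\Big).$$
Since $f(0),g(0)\le c/2$, this is a pair. For $x,u\in E$, we have
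$$\varphi_n^+(x+u)\le\varphi_n^+(x)+n\|u\|+\langle u,w_n\rangle/n.\tag{3.3}$$
In particular,
$$\varphi_n^+(x+\varepsilon s)\le\varphi_n^+(x)-\varepsilon n^3\qquad(\varepsilon>0).\tag{3.4}$$

We first prove that $f^*\Box g^*\le\gamma$. Let $x^*\in E^*$. Since $f\ge\frac12\varphi_n^+$,
$$f^*\Big(\frac12\Big(1-\frac1n\Big)x^*+\frac{w_n}{2n}\Big)\le\frac12\Big(1-\frac1n\Big)k_n^*(x^*)+\frac1n.$$
The same inequality holds for $g^*$, with $-w_n$ in place of $w_n$. Adding them,
$$(f^*\Box g^*)\Big(\Big(1-\frac1n\Big)x^*\Big)\le\Big(1-\frac1n\Big)k_n^*(x^*)+\frac2n.$$
Applied to all multiples of $x^*$, this shows that the proper convex function $f^*\Box g^*$ is finite on the line $\mathbb Rx^*$. Its restriction to that line is therefore continuous. Letting $n\to\infty$ gives $(f^*\Box g^*)(x^*)\le\gamma(x^*)$.

For the reverse inequality, let $\zeta\in\operatorname{dom}\gamma^*$ and $\beta:=\gamma^*(\zeta)\ge0$, and put
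$$A_\zeta:=\Big\{a\in E:\|a\|\le\|\zeta\|+1,\ \ \varphi_n^+(a)\le\beta-\frac1{2n}\text{ for all }n\ge2\Big\}.$$
We claim that
$$\sup\nolimits_{A_\zeta}y^*\ge\langle y^*,\zeta\rangle\qquad(y^*\in E^*).\tag{3.5}$$
From (3.2), $|\langle d,\zeta\rangle|\le1+\beta$ for $d\in D$, and so (2.2) gives $\zeta\in(1+\beta)\widetilde Q$. Let $j\ge c+\|\zeta\|+2$ be an integer. Lemma 2.4 provides $x_j\in(1+\beta)Q$ such that
$$k_j(x_j)<\beta+\frac1{2j},\qquad\|x_j\|<\|\zeta\|+\frac12,\qquad\langle x_j,y^*\rangle>\langle y^*,\zeta\rangle-\frac1j.$$
Note that $\langle x_j,w_n\rangle\le1+\beta$ for *every* $n$. Put $a_j:=x_j+s/j$. If $2\le n\le j$ then, by (3.4),
$$\varphi_n^+(a_j)\le\varphi_n^+(x_j)\le\Big(1-\frac1n\Big)\Big(\beta+\frac1{2j}\Big)+\frac{\beta-1}n\le\beta-\frac1{2n}.$$
If $n>j$ then, by (3.4) and the choice of $j$,
$$\varphi_n^+(a_j)\le c+n(\|\zeta\|+1)+\frac{\beta-1}n-\frac{n^3}j\le\beta-\frac1n.$$
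Thus $a_j\in A_\zeta$, and (3.5) follows by letting $j\to\infty$.

Since $f\le\beta/2$ on $A_\zeta$, we obtain the first of the inequalities
$$f^*(y^*)\ge\langle y^*,\zeta\rangle-\tfrac12\gamma^*(\zeta),\qquad g^*(z^*)\ge\langle z^*,\zeta\rangle-\tfrac12\gamma^*(\zeta).\tag{3.6}$$
The second follows on replacing $D,s,w_n$ by $-D,-s,-w_n$. By Lemma 2.3, we can take $\zeta$ to be a subgradient of $\gamma$ at $y^*+z^*$. Adding then gives
$$f^*(y^*)+g^*(z^*)\ge\gamma(y^*+z^*),\tag{3.7}$$
which completes the proof of (a).

(b) Suppose that $D$ contains no ray, and let $y^*\ne0$. By (2.2), there exists $q\in Q$ with $\langle q,y^*\rangle>0$. Choose $t>0$ so large that $u:=tq+s$ satisfies $\langle u,y^*\rangle>0$. Since $\langle u,w_n\rangle\le t-n^4$, the number $n\|u\|+\langle u,w_n\rangle/n$ is negative for all large $n$. So there exists $\tau>0$ such that $\tau\|u\|\le1$ and
$$\tau\big(n\|u\|+\langle u,w_n\rangle/n\big)\le\frac1{2n}\qquad(n\ge2).$$
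By (3.3), $f\le\beta/2$ on $A_\zeta+\tau u$. By (3.5), the supremum of $y^*$ on this set is strictly greater than $\langle y^*,\zeta\rangle$. Hence the first inequality in (3.6) is strict. Similarly, the second is strict if $z^*\ne0$. Thus (3.7) is strict unless $y^*=z^*=0$. On the other hand, $f,g\ge0$, so that $f^*(0)+g^*(0)\le0=\gamma(0)$. This gives (3.1).

(c) The normalized function $\gamma$ is now sublinear and bounded below, so we can take $c=0$. Since $\gamma$ is continuous, $\gamma^*$ is the indicator function of a set contained in some ball $\{\|\zeta\|\le\rho\}$. Put
$$A:=\{x:\|x\|\le\rho+2,\ f(x)\le0\},\qquad B:=\{x:\|x\|\le\rho+2,\ g(x)\le0\}.$$
Both sets contain $0$. Since $\mathbb I_A\ge f$ and $\mathbb I_B\ge g$, we have $\mathbb I_A^*\Box\mathbb I_B^*\le\gamma$. As $\beta=0$ throughout, $A$ contains all the sets $A_\zeta$ and $A_\zeta+\tau u$ used above, and $B$ contains their counterparts for $g$. So (3.6), and its strict form in (b), remain true for $\mathbb I_A$ and $\mathbb I_B$. ■

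**THEOREM 3.3** *Let $E$ be a nonzero Banach space and $\gamma:E^*\to\mathbb R$ be convex.*

(a) *$\gamma$ is the dual value function of a pair if, and only if, either $\gamma$ is weak\* lower semicontinuous, or $\gamma$ is admissible and has a valley.*

(b) *$\gamma$ is the dual value function of a totally Fenchel unstable pair if, and only if, $\gamma$ is admissible, $\overline\gamma(0)=\gamma(0)$, and $\gamma$ has a valley that contains no ray. In this case, the pair can be chosen to satisfy* (3.1).

*Proof* If $\gamma$ is weak\* lower semicontinuous, it is the dual value function of $f:=\gamma^*|_E$ and $g:=0$. If a dual value function is not weak\* lower semicontinuous, (2.1) shows that there is a gap somewhere. Everything else follows from (2.1) and Lemmas 3.1 and 3.2. ■

For $\gamma=0$, (3.1) is the formula proposed in [13, Problem 7.6].

## 4. The case of a separable dual

We shall use the following consequence of a theorem of Johnson and Rosenthal [9, Theorem III.2] on boundedly complete weak\* basic sequences. If $E^*$ is separable, every weak\* null sequence of unit vectors in $E^*$ has a subsequence $(v_n)$, with biorthogonal vectors $x_n\in E$, such that $x^*=\sum\langle x_n,x^*\rangle v_n$ in norm for every $x^*$ in the weak\* closed span of the $v_n$.

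**THEOREM 4.1** *Let $E^*$ be separable, $\gamma:E^*\to\mathbb R$ be convex and norm continuous, and $p(x^*):=\gamma(x^*)+\gamma(-x^*)$.*

(a) *$\gamma$ is admissible if, and only if, it has a weak\* continuous affine minorant.*

(b) *$\gamma$ has a valley if, and only if, $p$ is bounded on a sequence $(d_n)$ with $\|d_n\|\to\infty$.*

(c) *$\gamma$ has a valley containing no ray if, and only if, such a sequence can be chosen with $d_n/\|d_n\|\to0$ weak\*.*

*Proof* (a) The strict epigraph of $\gamma$ is open and convex, so it is a countable union of closed balls. The convex hull $K_n$ of the first $n$ of these is weak\* compact. The functions $\gamma_n(x^*):=\inf\{\lambda:(x^*,\lambda)\in K_n\}$ are as required in Definition 2.2.

(b, c) If $D$ is a valley, take $d_n\in D$ with $\|d_n\|\to\infty$. If $v$ is a weak\* cluster point of $(d_n/\|d_n\|)$, then $d_1+tv\in D$ for all $t\ge0$. This proves both "only if" statements.

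Conversely, let $\pi$ be the gauge of $\{p\le p(0)+1\}$, which is a continuous seminorm. By convexity, $\pi(d_n)$ is bounded, so the unit vectors $v_n:=d_n/\|d_n\|$ satisfy $\pi(v_n)\to0$.

Suppose first that $(v_n)$ is weak\* null. Passing to a subsequence, we can assume that $\pi(v_n)\le2^{-n}$ and that $(v_n)$ has the property quoted above. Let $D$ consist of those $x^*$ in its weak\* closed span for which $\sum2^{-n}|\langle x_n,x^*\rangle|\le1$. Then $D$ is weak\* closed and convex, contains each $2^nv_n$, and contains no ray. Moreover, $\pi\le1$ on $D$. This proves (c).

In general, if $(v_n)$ has a norm cluster point $v$, then $\pi(v)=0$ and $\mathbb Rv$ is a valley. If it has none, it has a uniformly separated, weak\* convergent subsequence. The preceding paragraph then applies to the normalized successive differences of that subsequence. ■

For instance, let $E=c_0$. Every continuous norm on $\ell_1$ that is *not* equivalent to the usual norm is a dual value function. An equivalent norm is a dual value function only when it is weak\* lower semicontinuous.

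*Example 4.2* Separability of $E$ is not enough in Theorem 4.1(b). Let $E=\ell_1$ and, for $x^*\in\ell_\infty$, let
$$\gamma(x^*):=\limsup_i|x_i^*|+\sum_i2^{-i}|x_i^*|.$$
This norm is admissible, is not weak\* lower semicontinuous, and is bounded on the vectors $2^ne_n$.

Suppose that it has a valley $D$. As in Lemma 3.2, we can assume that $0\in D$ and $\gamma\le1$ on $D$. Choose $d_k\in D$ with $\sum3/\|d_k\|\le1$, and put $u_k:=3d_k/\|d_k\|$. Since $\gamma(u_k)\to0$, we can pass to a subsequence for which $\|u_k-b_k\|\le2^{-k}$, where the $b_k$ have disjoint finite supports. The partial sums of $\sum u_k$ lie in $D$, are bounded, and converge coordinatewise. Their limit $d$ therefore lies in $D$. But $\|b_k\|\to3$, so $\limsup_i|d_i|\ge2$, which is a contradiction. By Theorem 3.3, $\gamma$ is not a dual value function.

## 5. Duality gaps in nonreflexive spaces

Nonreflexivity has long been known to obstruct the separation of bounded convex sets; see Klee [10] for separable spaces. The counterexample in [5] produces a gap for a particular totally unstable pair. We now produce a gap at every nonzero perturbation, in every nonreflexive space.

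From here on, "separable quotient" means "infinite-dimensional separable quotient". We need the following known facts.

- A nonreflexive Banach space contains a decreasing sequence of nonempty bounded closed convex sets with empty intersection (Šmulian). It therefore contains a bounded sequence with no weak cluster point.
- A bounded sequence with no weak cluster point has a basic sequence among its terms (Kadec–Pełczyński; see [1, Theorem 1.5.6]).
- Every infinite-dimensional reflexive space has a separable quotient. So does every Banach space whose dual ball is not weak\* sequentially compact, by a theorem of Hagler and Johnson. See [8, section 2 and Theorem 18].

**LEMMA 5.1** *Let $E$ be nonreflexive. Then there exists an unbounded weak\* closed convex set $D\subset E^*$, with $0\in D$, such that:*

(a) *the space $X:=\{\zeta\in E^{**}:\sup_D|\zeta|<\infty\}$ separates the points of $E^*$;*

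(b) *$E^*/Y$ is nonreflexive, where $Y$ is the norm closed span of $D$.*

*In particular, $D$ contains no ray.*

*Proof* The last statement follows from (a), since every element of $X$ annihilates the direction of any ray in $D$.

Suppose first that $E$ has a separable quotient $E/N$. We can assume that $N$ is nonreflexive. Indeed, if $N$ is reflexive then $E/N$ is not, and so contains a bounded basic sequence with no weak cluster point. We then replace $N$ by the preimage of the closed span of its even terms.

Choose $x_i\to0$ in $E$ such that $N+\operatorname{span}\{x_i\}$ is dense, and put
$$D:=\{x^*\in N^\perp:|\langle x_i,x^*\rangle|\le1\text{ for all }i\}.\tag{5.1}$$
For each $n$, some unit vector of $N^\perp$ annihilates $x_1,\dots,x_n$, and so $D$ is unbounded. The space $X$ contains $N$ and all the $x_i$, which gives (a). Since $Y\subset N^\perp$, the space $N^*$ is a quotient of $E^*/Y$, which gives (b).

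Suppose now that $E$ has no separable quotient. Then its dual ball is weak\* sequentially compact. Take a bounded sequence in $E^*$ with no weak cluster point, pass to a weak\* convergent subsequence and subtract the limit. The result is weak\* null and has no weak cluster point (compare [2, Remark 3.5]). Among its terms we can find a basic sequence $(v_n)$ for which there exists $\theta\in E^{**}$ with $\langle v_n,\theta\rangle\ge1$ for all $n$. Put
$$D:=\Big\{\sum a_nv_n:a\in\ell_1,\ a\ge0,\ \sum2^{-n}a_n\le1\Big\}.$$
The map $a\mapsto\sum a_nv_n$ is the adjoint of an operator from $E$ into $c_0$, and $\|a\|_1\le\|\theta\|\,\|\sum a_nv_n\|$ when $a\ge0$. Hence $D$ meets every closed ball in a weak\* compact set, and it is weak\* closed by the Krein–Šmulian theorem. It is unbounded, since it contains each $2^nv_n$. For every $j$, the space $X$ contains the annihilator of $\{v_n:n>j\}$. The closed spans of the tails of a basic sequence have intersection $\{0\}$, so (a) holds.

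As $Y$ is separable, there is a separable closed subspace $M\subset E$ such that $\|y^*|_M\|=\|y^*\|$ for all $y^*\in Y$. If $z^*\in M^\perp$ and $y^*\in Y$ then $\|y^*\|\le\|z^*-y^*\|$, and so $\|z^*\|\le2\|z^*-y^*\|$. Thus $(E/M)^*=M^\perp$ embeds in $E^*/Y$. If (b) failed, $E/M$ would be reflexive. Then either $E/M$ would have a separable quotient, or it would be finite-dimensional and $E$ would be separable. Both contradict our assumption. ■

**THEOREM 5.2** *The following are equivalent for a nonzero Banach space $E$.*

(a) *$E$ is nonreflexive.*

(b) *Some pair has an everywhere finite dual value function and a gap at some point.*

(c) *There exist bounded closed convex sets $A,B\subset E$, with $A\cap B=\{0\}$, such that $\mathbb I_A$ and $\mathbb I_B$ are totally Fenchel unstable and*
$$0=(\mathbb I_A+\mathbb I_B)^*(x^*)<(\mathbb I_A^*\Box\mathbb I_B^*)(x^*)\le\|x^*\|\quad\textit{for all }x^*\ne0.$$

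*Proof* Clearly (c) implies (b). A finite dual value function is continuous and convex, by Lemmas 3.1(a) and 2.3. If $E$ is reflexive, it is therefore weak\* lower semicontinuous, and (2.1) excludes a gap. So (b) implies (a).

Assume (a). Take $D,X,Y$ from Lemma 5.1, put $Q:=Q_D$, and let $T:E^*\to E^*/Y$ be the quotient map. Choose decreasing nonempty bounded closed convex sets $K_m\subset E^*/Y$ with empty intersection, and a bounded sequence $(u_m)$ in $E^*$ with $Tu_m\in K_m$. Translating the $u_m$ and the $K_m$, we can assume that $0$ is a weak\* cluster point of $(u_m)$.

Let $C_n$ be the set of $x\in E$ such that
$$\|x\|\le1,\qquad\operatorname{dist}(\pm x,Q)\le\frac1n,\qquad\|x\|^2-\langle x,u_m\rangle\le\frac1m\quad(m\le n).$$
These sets are closed and convex, decrease, and contain $0$. Since $\liminf_m\langle x,u_m\rangle\le0$ for every $x\in E$, their intersection is $\{0\}$. Put
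$$\gamma(x^*):=\inf_n\,\sup\nolimits_{C_n}x^*.$$
Then $\gamma$ is sublinear and admissible, $0\le\gamma\le\|\cdot\|$, and $\gamma^*|_E=\sup_n\mathbb I_{C_n}=\mathbb I_{\{0\}}$. For $d\in D$ we have $\sup_{C_n}(\pm d)\le1+\|d\|/n$. So $D$ is a valley of $\gamma$, and it contains no ray. By Lemma 3.2 and (2.1), it remains only to show that $\gamma(x^*)>0$ when $x^*\ne0$.

Fix $x^*\neq0$, and choose $\eta\in X$ with $\langle x^*,\eta\rangle>0$. The compact sets $K_m\cap\mathbb R\,Tx^*$ decrease and have empty intersection, so one of them, say the $k$th, is empty. Then $K_k$ lies at a positive distance from $\mathbb R\,Tx^*$. Separation gives $\xi\in Y^\perp\subset X$ such that
$$\langle x^*,\xi\rangle=0\quad\text{and}\quad\langle u_m,\xi\rangle\ge1\quad(m\ge k).$$
For large $R$, we have $\langle u_m,\eta+R\xi\rangle\ge1$ for all $m\ge k$. Consequently, for small $t>0$, the element $\zeta:=t(\eta+R\xi)$ satisfies
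$$\langle x^*,\zeta\rangle>0,\qquad\|\zeta\|<1,\qquad\sup\nolimits_D|\zeta|\le1,\qquad\|\zeta\|^2-\langle u_m,\zeta\rangle<\frac1m\quad(m\ge1).$$
By (2.2), $\pm\zeta\in\widetilde Q$. In particular, the biconjugate of $\operatorname{dist}(\cdot,-Q)$ vanishes at $\zeta$. Apply Lemma 2.4 with $C:=Q$ and the functions
$$\|\cdot\|,\qquad\operatorname{dist}(\cdot,-Q),\qquad\|\cdot\|^2-u_m\ \ (m\le n),\qquad-x^*.$$
For every $n$, we obtain $x\in C_n$ with $\langle x,x^*\rangle>\frac12\langle x^*,\zeta\rangle$. Hence $\gamma(x^*)\ge\frac12\langle x^*,\zeta\rangle>0$. ■

*Remark 5.3* Lemma 5.1 in the nonreflexive case, and (5.1) in the infinite-dimensional reflexive case, provide a valley without rays for $\gamma=0$. So every infinite-dimensional Banach space also has a totally Fenchel unstable pair of indicator functions with no gap anywhere.

## 6. Failure of Fenchel duality at a single point

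In (3.1), the set $\operatorname{epi}f^*+\operatorname{epi}g^*$ contains just one point of the graph of $\gamma$. We now ask when it can omit just one. We use the theorem of Saxon and Wilansky that a Banach space has a separable quotient if, and only if, it has a dense subspace that is not barrelled ([12]; see [8, Theorem 6]).

**THEOREM 6.1** *The following are equivalent for a nonzero Banach space $E$.*

(a) *$E$ has an infinite-dimensional separable quotient.*

(b) *There is a pair for which Fenchel duality fails at exactly one point.*

(c) *There is a pair with $(f+g)^*$ finite everywhere, $(f+g)^*(0)=0$ and*
$$\operatorname{epi}f^*+\operatorname{epi}g^*=\operatorname{epi}(f+g)^*\setminus\{(0,0)\}.$$

*Proof* Clearly (c) implies (b). Assume (b). After a linear perturbation and a translation, the exceptional point is $0$, and $0\in\operatorname{dom}f\cap\operatorname{dom}g$. Put
$$K:=\{x:\|x\|\le1,\ f(x)\le f(0)+1,\ g(x)\le g(0)+1\}.$$
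The span $V$ of $K$ contains $\operatorname{dom}(f+g)$. If $v\in E^*\setminus\{0\}$ vanished on $V$, we would have $(f+g)^*(\pm v)=(f+g)^*(0)$. Averaging optimal decompositions of $v$ and $-v$ would then give Fenchel duality at $0$. So $V$ is dense.

If $V$ were barrelled, the closure of $K-K$ would be a neighbourhood of $0$ in $E$. Since $K-K$ is bounded and closed under countable convex combinations, the iteration used for the open mapping theorem would show that $K-K$ is itself a neighbourhood of $0$. Thus $0\in\operatorname{int}(\operatorname{dom}f-\operatorname{dom}g)$, which implies Fenchel duality everywhere by the Attouch–Brezis theorem [4]. So $V$ is not barrelled, and (a) follows.

Now assume (a). Let $E/N$ be a separable quotient, take $x_i$ as in (5.1), and let $H$ be the union of the unit ball of $N$ and the set $\{\pm x_i:i\geq1\}$. Then $p(x^*):=\sup_Hx^*$ is a continuous norm on $E^*$. It is not equivalent to the dual norm, because the set (5.1) is unbounded. By the open mapping theorem, $p$ is incomplete. The elements of $H$ extend to functionals on the completion, where the formula for $p$ remains valid.

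Choose $\ell$ in the completion but not in $E^*$, and write $\ell=\sum_ma_m$, with $a_m\in E^*$ and $L:=\sum_m m\,p(a_m)<\infty$. For $r\ge0$, put
$$u(r):=\ell-\sum_m(mr\wedge1)a_m,\qquad\psi(r):=\sqrt r+\sum_m(mr\wedge1)p(a_m).$$
Then $u(r)\in E^*$ exactly when $r>0$. Both $u$ (for the norm $p$) and $r\mapsto\psi(r)-\sqrt r$ are $L$-Lipschitz. Define
$$G_\pm:=\{(x^*,r)\in E^*\times[0,\infty[\;:\;p(x^*\mp u(r))\le\psi(r)\}.$$
The defining inequality says that, for all $x\in H$,
$$\langle x,x^*\mp\ell\rangle\le\sqrt r+\sum_m(mr\wedge1)\big[p(a_m)\mp\langle x,a_m\rangle\big].$$
The right-hand side is continuous, concave and increasing in $r$. So the nonempty sets $G_\pm$ are epigraphs of nonnegative, weak\* lower semicontinuous convex functions. Thus $G_+=\operatorname{epi}f^*$ and $G_-=\operatorname{epi}g^*$ for a pair with $f(0),g(0)\le0$. Since $\ell\notin E^*$, neither set contains a point with $r=0$.

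Let
$$G:=\{(x^*,r+s):x^*\in E^*,\ r,s\ge0,\ p(x^*-u(r)+u(s))\le\psi(r)+\psi(s)\}.$$
This set is weak\* closed, since bounded nets of parameters $(r,s)$ have convergent subnets. Its only point of height $0$ is $(0,0)$, and $G_++G_-\subset G\setminus\{(0,0)\}$.

Conversely, let $x^*,r,s$ be as in the definition of $G$, with $r+s>0$. If $s=0$, replace $(r,0)$ by $(r-\varepsilon,\varepsilon)$. The left-hand side of the defining inequality increases by at most $2L\varepsilon$, while the right-hand side increases by at least $\sqrt\varepsilon-O(\varepsilon)$. The case $r=0$ is symmetric, so we can assume that $r,s>0$. Then $e:=x^*-u(r)+u(s)$ belongs to $E^*$. With $\lambda:=\psi(r)/(\psi(r)+\psi(s))$,
$$(x^*,r+s)=\big(u(r)+\lambda e,\,r\big)+\big(-u(s)+(1-\lambda)e,\,s\big)\in G_++G_-.$$
Hence $G_++G_-=G\setminus\{(0,0)\}$. Taking $r=s$ shows that $f^*\Box g^*$ is finite everywhere and vanishes at $0$. Its epigraph is therefore the weak\* closed set $G$. By (2.1), $G=\operatorname{epi}(f+g)^*$, which gives (c). ■

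*Remark 6.2* According to the preprint [11] (see also [3]), the continuum hypothesis yields an infinite-dimensional Banach space with no separable quotient, while there is no such space if the continuum is real-valued measurable. Granting this, the assertion that Theorem 6.1(b) holds in every infinite-dimensional Banach space is independent of ZFC, relative to the consistency of a measurable cardinal. None of our proofs uses [11].

*Problem 6.3* Theorem 3.3 does not cover functions that take the value $\infty$. Which of these are dual value functions? Our proof recovers $\gamma$ from its subgradients, and this is no longer possible in that case.
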